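# Hierarchical Decentralized Reference Governor with Settling Time of Optimal Worst-Case Order for Constrained Cascade Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aghaei, Daeichian and Puig gave a decentralized reference governor for constrained linear cascades that converges asymptotically to the nearest point of a conservative set of references. For the same plants, and given a safe initial plan, this paper constructs a robustly safe governor that converges in finite time to the hierarchically nearest point of the full centralized admissible set, up to a chosen margin. It makes one downstream sweep per sample. On chains and branching cascades its messages follow the plant connections, while other graphs may need extra links.

For uniformly bounded local data and a fixed margin, the settling time is $O(\kappa L/\log\kappa)$, where $L$ is the depth of the cascade and $\kappa\ge2$ bounds its steady-state gain. It is $O(M\log M)$ for $M$ subsystems with bounded pairwise steady-state gains. Neither bound assumes string stability. Both have optimal worst-case order even among centralized schemes, the first for $\kappa$ between an absolute constant and $2^{L-1}$. On an explicit chain the governor settles in linear time, whereas reference, command and extended command governors of any fixed order need exponential time.

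## 1. Introduction

A reference governor (RG) alters the set-point of a stabilized plant so that its constraints hold at all times. The classical reference governor [2], the command governor [3] and the extended command governor [4] certify, at each sample, a future reference taken from a finite-dimensional family. They reach strictly admissible set-points in finite time; see the survey [5], and [6] for a recent extension to complex constraint sets. Distributed versions include the sequential and parallel schemes of Casavola, Garone and Tedesco [7, 8] and the gradient-flow governor of [9].

The closest earlier work is by Aghaei, Daeichian and Puig [1]. For a lower block triangular (LBT) plant, they solve one receding horizon problem per subsystem, in hierarchical order. Their Theorems 3.1 and 3.2 state recursive feasibility and asymptotic convergence to the nearest locally admissible set-point. Three points remain open:

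- The local sets of [1] treat the whole invariant set of each upstream neighbor as a disturbance. The resulting set of references can be exponentially smaller than the centralized one, or empty.
- No convergence time is given in [1]. To the author's knowledge, the other works above also give no sharp bound in terms of the length of a cascade.
- Stable local loops can amplify transients exponentially along a cascade. This *string instability* is well known in irrigation channels and vehicle platoons [10, 11], and the assumptions of [1] allow it.

The contributions of this paper are the following:

- Theorem 3.1 strengthens the convergence theorem of [1]. The limit is hierarchically optimal over the centralized admissible set with a chosen margin, and it is reached within an explicit number of samples. Online information passes only from lower to higher indices.
- Theorem 3.2 bounds this number for uniformly bounded local data. For a fixed margin, it also shows that on each such plant the governor is within a factor $O(\log 2L)$ of $L$ plus the best worst-case time of straight-line maneuvers from rest.
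- Theorem 3.3 gives lower bounds of orders $\kappa L/\log\kappa$ and $M\log M$. They hold for every safe input sequence.
- Theorem 4.1 separates the governor exponentially from the fixed-order schemes of [1–4], centralized ones included.

Several tools are borrowed. The tightening is that of [12], and governing without state measurements goes back to the feed-forward command governor [13]. Targets are selected by variable elimination, as in [14]. Products of moving averages are used for trajectory generation in [15], and choosing their lengths to obtain a prescribed Fourier decay is Ingham's idea [16]. The lower bounds use a logarithmic integral, in the spirit of the Bode-type arguments of [11, 17].

Section 2 states the problem. Section 3 presents the governor and proves its properties and the lower bounds. Section 4 analyzes an example, and Section 5 concludes.

**Notations:** $|\cdot|$ is the Euclidean norm or its induced norm. For real or complex block vectors and matrices, $\|z\|=\max_i|z^i|$ and $\|K\|=\max_i\sum_j|K_{ij}|$. The Minkowski sum and Pontryagin difference are $\oplus$ and $\ominus$. A sequence $s$ has transform $\hat s(x)=\sum_{k\ge0}s(k)x^k$, so $x$ is the unit delay. Finally, $\log^+=\max\{\log,0\}$.

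## 2. Problem Statement

### 2.1 Problem Definition

The plant consists of $M$ locally controlled subsystems,

$$z^i(k+1)=\Phi_{ii}z^i(k)+\sum_{j\in\mathcal N^i_{IN}}\Phi_{ij}z^j(k)+\Gamma_ig^i(k)+\Omega_iw^i(k),\qquad y^i=\Upsilon_iz^i,\quad c^i=H_iz^i. \tag{1}$$

Here $\mathcal N^i_{IN}=\{j<i:\Phi_{ij}\ne0\}$ is the inlet neighbor set and $g^i$ is the applied reference. The disturbance $w^i$ lies in a compact set $\mathbb W^i\ni0$. The constraint is $c^i(k)\in\mathbb Y^i$, with $\mathbb Y^i$ compact and convex. As in [1], $y^i$ is a linear function of $c^i$.

Symbols without an index denote stacked vectors, block matrices and product sets. The *depth* $L\le M$ is the largest number of subsystems on a directed path. A *nominal* response is one with $w=0$. Put

$$X(x)=(I-x\Phi)^{-1},\qquad G(x)=xHX(x)\Gamma=\sum_{t\ge1}h_tx^t .$$

### 2.2 Local Controllers and Assumptions

**Assumption 2.1.** Each $\Phi_{ii}$ is Schur, $\Upsilon_i(I-\Phi_{ii})^{-1}\Gamma_i=I$, and $\Upsilon_i(I-\Phi_{ii})^{-1}\Phi_{ij}=0$ for $j\in\mathcal N^i_{IN}$.

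It follows that $\Phi$ is Schur and $\Upsilon X(1)\Gamma=I$. The difference between the true and nominal states lies in $\mathbb F=\bigoplus_{t\ge0}\Phi^t\Omega\mathbb W$. Let $\mathbb F^i$ be the projection of $\mathbb F$ on block $i$, and let $\mathbb S^i=\mathbb Y^i\ominus H_i\mathbb F^i$.

**Assumption 2.2.** Each $\mathbb S^i$ contains the ball of radius $\gamma>0$ about the origin.

Both assumptions are also needed in [1], whose tightened sets are subsets of $\mathbb S^i$. Fix a margin $\varepsilon\in(0,1/2]$ and define

$$\mathbb G_0=\{u:G(1)u\in\mathbb S\},\qquad \mathbb G_\varepsilon=(1-\varepsilon)\mathbb G_0,\qquad \delta=\varepsilon\gamma/6 .$$

The set $\mathbb G_0$ is convex. It is compact because $u$ is a linear function of $G(1)u$. No reference outside $\mathbb G_0$ can be held forever with robust constraint satisfaction, even by a centralized governor.

**Assumption 2.3.** An initial plan $\bar g(\cdot)$ is given. It satisfies the constraints from $z(0)$ for all disturbances, and it is eventually equal to some $\bar v\in\mathbb G_\varepsilon$.

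This plays the role of initial feasibility in [1]. It covers every state in the centralized maximal output admissible set with margin $\varepsilon$. Let $\bar c$ be the nominal response to $\bar g$, and choose $k_0\ge0$ such that

$$\bar g(k)=\bar v,\qquad \|\bar c(k)-G(1)\bar v\|\le\delta\qquad(k\ge k_0). \tag{2}$$

If the plant starts at the equilibrium of some $\bar v\in\mathbb G_\varepsilon$, one can take $k_0=0$.

### 2.3 Governor Objective

Subsystem $i$ receives a desired reference $r^i(k)$ and has a weight $P_i\succ0$. Call $(v^1,\dots,v^i)$ *extendable* if it is the initial part of a point of $\mathbb G_\varepsilon$.

**Definition 2.1.** The *hierarchically nearest admissible set-point* $g^*(r)$ is defined for $i=1,\dots,M$ by

$$g^{*i}=\arg\min\{(v-r^i)^TP_i(v-r^i):(g^{*1},\dots,g^{*i-1},v)\text{ is extendable}\}.$$

Each feasible set is nonempty, compact and convex, so $g^*(r)$ exists and is unique. It minimizes the vector of local costs lexicographically over $\mathbb G_\varepsilon$. In particular, it is Pareto optimal, and $g^*(r)=r$ for every $r\in\mathbb G_\varepsilon$.

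The objective is to enforce the constraints for every signal $r(\cdot)$, and to apply $g^*(r)$ soon after $r$ becomes constant.

## 3. Proposed Approach

The governor has two layers. The first selects an admissible target. The second passes all targets through the same scalar filter, which suppresses the frequencies that the cascade amplifies.

### 3.1 Decentralized Admissible Sets

A target $v$ belongs to $\mathbb G_\varepsilon$ exactly when its equilibrium $\zeta$ satisfies, for all $i$,

$$\zeta^i=(I-\Phi_{ii})^{-1}\Big(\sum_{j\in\mathcal N^i_{IN}}\Phi_{ij}\zeta^j+\Gamma_iv^i\Big),\qquad H_i\zeta^i\in(1-\varepsilon)\mathbb S^i. \tag{3}$$

For $i=M,\dots,1$, define

$$\mathcal K^i=\{m>i:\mathcal P^m\neq\emptyset,\ \max\mathcal P^m=i\},\qquad \mathcal P^i=\mathcal N^i_{IN}\cup\bigcup_{m\in\mathcal K^i}(\mathcal P^m\setminus\{i\}).$$

In the same order, let $\mathbb T^i$ be the set of pairs $\big((\zeta^j)_{j\in\mathcal P^i},v^i\big)$ with two properties:

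- the value $\zeta^i$ given by (3) meets the constraint in (3);
- for each $m\in\mathcal K^i$ there is a $v^m$ with $\big((\zeta^j)_{j\in\mathcal P^m},v^m\big)\in\mathbb T^m$.

These convex sets are computed offline. Online, subsystem $i$ receives $(\zeta^j)_{j\in\mathcal P^i}$ and solves

$$v^i=\arg\min\big\{(v-r^i)^TP_i(v-r^i):\big((\zeta^j)_{j\in\mathcal P^i},v\big)\in\mathbb T^i\big\}. \tag{4}$$

**Lemma 3.1.** For every $r$, the problems (4), solved in the order $i=1,\dots,M$, are feasible and return $g^*(r)$.

**Proof:** Regard $\mathcal K^i$ as the set of children of $i$. This defines a forest. Let $\mathcal D^i$ be its subtree rooted at $i$. Backward induction on $i$ gives two facts.

First, every inlet neighbor of a member of $\mathcal D^i$ lies in $\mathcal D^i\cup\mathcal P^i$, because $\mathcal P^m\subseteq\mathcal P^i\cup\{i\}$ for each child $m$.

Second, $\mathbb T^i$ consists exactly of the data that can be completed to satisfy (3) throughout $\mathcal D^i$. Indeed, once these data are fixed, the first fact shows that the subtrees of the children share no unknown.

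Now fix an extendable $(v^1,\dots,v^{i-1})$. The set $\{i,\dots,M\}$ is a disjoint union of subtrees $\mathcal D^m$ with $\mathcal P^m\subseteq\{1,\dots,i-1\}$, and one of them is $\mathcal D^i$. They share no unknown, and each can be completed. Hence $v$ is feasible in (4) if and only if $(v^1,\dots,v^{i-1},v)$ is extendable. Forward induction finishes the proof. $\square$

**Remark 3.1.** If any two inlet neighbors of a subsystem are directly connected to each other, then $\mathcal P^i=\mathcal N^i_{IN}$ for all $i$. This covers chains, branching cascades with one inlet per subsystem, and both examples in [1]. For other graphs, $\mathcal P^i$ may contain further subsystems of lower index.

### 3.2 Design of the Reference Filter

For a complex matrix $K$, use the seminorm $\|K\|_*=\max_{u\in\mathbb G_0}\|Ku\|$. Let $T\ge1$ be the smallest integer with

$$\sum_{t>T}\|h_t\|_*\le\delta .$$

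This is a settling time of the ungoverned linear loop. Define the *transient gain* and its crossing frequencies by

$$\mu(\omega)=\|G(e^{\mathrm i\omega})-G(1)\|_*,\qquad \omega_m=\inf\{\omega\in[0,\pi]:\mu(\omega)>2^m\delta\},\qquad J=\sum_{m\ge0}\frac1{\omega_m},$$

with $\inf\emptyset=\infty$. The function $\mu$ is even and continuous, and $\mu(0)=0$. Thus every $\omega_m$ is positive, and only finitely many are finite.

Let $B_n(x)=\frac1n\sum_{t=0}^{n-1}x^t$. For each finite $\omega_m$ put $n_m=\lceil2\pi/\omega_m\rceil$, and set

$$n_*=\sum_m(n_m-1),\qquad n=n_*+T,\qquad F(x)=B_n(x)^2\prod_mB_{n_m}(x)=\sum_{t=0}^{\tau}f_tx^t. \tag{5}$$

The filter has one moving average for each doubling of the transient gain, and two more of length $n$. Its coefficients are nonnegative and sum to one.

**Lemma 3.2.** The degree of $F$ satisfies $\tau\le2T+6\pi J$. The coefficients of $F(x)(G(x)-G(1))=\sum_{t\ge0}e_tx^t$ satisfy $\sum_t\|e_t\|_*\le4\delta$.

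**Proof:** The first claim follows from $\tau=n_*+2n-2$ and $n_*\le2\pi J$.

For $0<\omega\le\pi$ we have $|B_l(e^{\mathrm i\omega})|\le\min\{1,\pi/(l\omega)\}$. Suppose $2^m\delta<\mu(\omega)\le2^{m+1}\delta$ with $m\ge0$. Then $\omega\ge\omega_j$ for $j=0,\dots,m$, so each of $B_{n_0},\dots,B_{n_m}$ has modulus at most $1/2$ at $e^{\mathrm i\omega}$. Therefore

$$|F(e^{\mathrm i\omega})|\,\mu(\omega)\le\delta\,|B_n(e^{\mathrm i\omega})|^2 .$$

This also holds when $\mu(\omega)\le\delta$. Fourier inversion and Parseval's identity give $\|e_t\|_*\le\delta/n$ for all $t$.

There are $3n-1$ indices $t\le\tau+T$, and they contribute at most $3\delta$. For $t>\tau+T$ we have $e_t=\sum_{s=0}^\tau f_sh_{t-s}$ with $t-s>T$. These indices contribute at most $\delta$. $\square$

The same proof works with upper bounds for $T$ and $\mu$, so the exact values are not needed for the design.

### 3.3 Decentralized Governor

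Choose radii $\sigma_j>0$ such that $\sum_t\sum_j|(h_t)_{ij}|\sigma_j\le\delta$ for every $i$.

**Algorithm 1.** Set $v(k)=\bar v$ for all integers $k<k_0$, and apply $g(k)=\bar g(k)$ for $0\le k<k_0$. At each $k\ge k_0$, the subsystems $i=1,\dots,M$ do the following in turn.

1. Solve (4) with $r^i(k)$ to obtain $v^i(k)$. Compute $\zeta^i$ from (3) and pass it on.
2. Form $\tilde g^i(k)=\sum_{t=0}^{\tau}f_tv^i(k-t)$.
3. Let $d^i(k)$ be the projection of $v^i(k)-\tilde g^i(k)$ on the ball of radius $\sigma_i$ about the origin.
4. Apply $g^i(k)=\tilde g^i(k)+d^i(k)$.

Step 3 lets small changes pass without delay. If the last $\tau$ targets of subsystem $i$ are within $\sigma_i$ of $v^i(k)$, then $g^i(k)=v^i(k)$.

### 3.4 Properties of the Proposed Approach

**Theorem 3.1 (Feasibility and finite-time convergence).** Under Assumptions 2.1–2.3, Algorithm 1 has the following properties.

1. For every signal $r(\cdot)$ and every disturbance sequence in $\mathbb W$, all problems (4) are feasible, and $c^i(k)\in\mathbb Y^i$ for all $i$ and $k$.
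2. If $r(k)=r$ for $k\ge k_1$, where $k_1\ge k_0$, then
$$g(k)=g^*(r)\quad\text{for all }k\ge k_1+\tau,\qquad \tau\le2T+6\pi J .$$
Moreover, the distance from $y^i(k)$ to $g^{*i}(r)+\Upsilon_i\mathbb F^i$ tends to zero exponentially.

**Proof:**

*i) Feasibility and constraint satisfaction.* By Lemma 3.1, the problems are feasible and $v(k)\in\mathbb G_\varepsilon$ for all $k$. Before time $k_0$, the constraints hold by Assumption 2.3.

Put $\tilde g(k)=\bar v$ and $d(k)=0$ for $k<k_0$, which agrees with the formula in Step 2. Then $g-\bar g=(\tilde g-\bar v)+d$ at all times $k\ge0$. By linearity, the nominal response is

$$c_{\rm nom}(k)=G(1)\tilde g(k)+\sum_{t\ge0}e_tv(k-t)+\big(\bar c(k)-G(1)\bar v\big)+\sum_{t\ge1}h_td(k-t).$$

All subsystems use the same filter, so $\tilde g(k)$ is a convex combination of points of $\mathbb G_\varepsilon$. The first term therefore lies in $(1-\varepsilon)\mathbb S$. For $k\ge k_0$, the other three terms have norms at most $4\delta$, $\delta$ and $\delta$, by Lemma 3.2, by (2) and by the choice of the $\sigma_j$.

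Since $6\delta=\varepsilon\gamma$, their sum lies in $\varepsilon\mathbb S$. Hence $c_{\rm nom}(k)\in\mathbb S$, and $c^i(k)\in\mathbb S^i\oplus H_i\mathbb F^i\subseteq\mathbb Y^i$.

*ii) Convergence.* Lemma 3.1 gives $v(k)=g^*(r)$ for $k\ge k_1$. For $k\ge k_1+\tau$ it follows that $\tilde g(k)=g^*(r)$ and $d(k)=0$. The nominal state then converges exponentially to $X(1)\Gamma g^*(r)$, whose output is $g^*(r)$. The true state differs from the nominal state by an element of $\mathbb F$. $\square$

**Remark 3.2.** The limit in [1] lies in a product of local sets. By construction, each local set keeps $H_i\zeta^i$, together with a fixed ball around it, inside $\mathbb S^i$ for all upstream equilibria allowed there. This product is thus contained in $\mathbb G_\varepsilon$ for small $\varepsilon$, and $g^*(r)$ is then lexicographically at least as good.

Constraint satisfaction above uses only $v(k)\in\mathbb G_\varepsilon$. One may therefore replace (4) by projection on the local sets of [1]. The set-point of [1] is then reached in finite time, on any LBT graph, with no online communication.

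The next assumption names the constants needed to compare cascades of different sizes. Every single plant above satisfies it for some $b$ and $\lambda$. Its stability bound concerns only the diagonal blocks.

**Assumption 3.1.** There are $b\ge1$ and $\lambda\in(0,1)$ such that:

- $|\Phi_{ii}^t|\le b\lambda^t$ for all $t\ge0$, and $\sum_{j<i}|\Phi_{ij}|$, $|\Gamma_i|$ and $|H_i|$ are at most $b$;
- $\gamma\ge1/b$, and $\mathbb Y^i$ lies in the ball of radius $b$ about the origin;
- $\|u\|\le b$ and $\|X(1)\Gamma u\|\le b$ for all $u\in\mathbb G_0$.

Below, $C$ denotes constants that depend only on $b$ and $\lambda$ and may change from line to line.

**Theorem 3.2 (Settling time).** Under Assumptions 2.1, 2.2 and 3.1, the following hold.

(a) If $\|(I-\Phi)^{-1}\|\le\kappa$ with $\kappa\ge2$, then
$$\tau\le C\kappa\Big(\frac1\varepsilon+\frac L{\log\kappa}\Big).$$

(b) If every block of $(I-\Phi)^{-1}$ has norm at most $b$, then
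$$\tau\le CM\Big(\frac1\varepsilon+\log M\Big).$$

(c) Suppose that for each $u\in\mathbb G_\varepsilon$ some input $s(k)u$, with $s(k)\in[-1,1]$ and $s(k)=1$ for $k\ge\tau^\circ$, satisfies the constraints nominally from $z(0)=0$. The profile $s$ may depend on $u$. Then
$$\tau\le C(\tau^\circ+L)\Big(\frac1\varepsilon+\log L\Big).$$

**Proof:**

*i) Common estimates.* Let $a=(1-\lambda)/2$, and write $\Phi=\Lambda+\Xi$, where $\Lambda$ is the block diagonal part. For $|x|\le1+a$ we have $\|(I-x\Lambda)^{-1}\|\le b/a$. A directed path has fewer than $L$ edges, so

$$X(x)=\sum_{l=0}^{L-1}\big((I-x\Lambda)^{-1}x\Xi\big)^l(I-x\Lambda)^{-1}.$$

This formula and Cauchy's estimate give

$$\|X(x)\|\le e^{CL}\quad(|x|\le1+a),\qquad \|h_t\|_*\le e^{CL}(1+a)^{-t},\qquad \mu\le e^{CL}. \tag{6}$$

Thus $T\le C(L+\log(1/\varepsilon))$, which fits within all three bounds. It remains to estimate $J$.

Put $Y(x)=(x-1)X(x)$. The identity $xX(x)-X(1)=Y(x)X(1)$ yields

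$$\mu(\omega)\le b^2\|Y(e^{\mathrm i\omega})\|. \tag{7}$$

Whenever the following series converges,

$$X(x)=\sum_{l\ge0}\big((x-1)X(1)\Phi\big)^lX(1). \tag{8}$$

*ii) Part (a).* Let $\xi_0=a/(4b\kappa)$. Since $\|\Phi\|\le2b$, equation (8) gives

$$\|Y(x)\|\le2\kappa|x-1|\le|x-1|/\xi_0\qquad(|x-1|\le\xi_0).$$

Apply Hadamard's three-circles theorem to the circles about $1$ of radii $\xi_0$ and $a$. On them, $\|Y\|$ is at most $1$ and $e^{CL}$, respectively. Since $a/\xi_0\ge\kappa$, we obtain

$$\|Y(x)\|\le(|x-1|/\xi_0)^p,\qquad p=1+CL/\log\kappa,$$

for $\xi_0\le|x-1|\le a$. By (6), after enlarging $C$, this also holds on the part of the unit circle where $|x-1|>a$. Hence (7) gives

$$\mu(\omega)\le b^2\max\{\omega/\xi_0,\ (\omega/\xi_0)^p\}.$$

With $\beta_m=2^m\delta/b^2$, it follows that $\omega_m\ge\xi_0\min\{\beta_m,\beta_m^{1/p}\}$. Summing separately over $\beta_m<1$ and $\beta_m\ge1$,

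$$J\le\frac1{\xi_0}\Big(\frac{2b^2}\delta+\frac1{1-2^{-1/p}}\Big)\le\frac1{\xi_0}\Big(\frac{2b^2}\delta+2p\Big).$$

This proves (a).

*iii) A criterion for (b) and (c).* Suppose that $A\ge L$ and

$$\mu(\omega)\le CA\omega\,e^{CA\omega} \tag{9}$$

for all $\omega$ up to a positive constant depending only on $b,\lambda$. By (6), the inequality extends to $[0,\pi]$ with a larger $C$. Since $te^t\le e^{2t}-1$, it gives

$$\omega_m\ge\frac{\log(1+2^m\delta)}{CA}.$$

The terms of $J$ with $2^m\delta\le1$ sum to at most $CA/\delta$. By (6), at most $CL$ other terms are nonzero, and the $j$th of them is at most $CA/j$. Therefore $J\le CA(1/\varepsilon+\log L)$. It suffices to prove (9) with $A=M$ for (b), and with $A=\tau^\circ+L$ for (c).

*iv) Part (b).* The matrix $X(1)\Phi=X(1)-I$ is block lower triangular, with blocks of norm at most $2b$. Let $E$ be the $M\times M$ lower triangular matrix of ones. For $0\le t<1$, row $i$ of $\sum_l(tE)^l$ sums to $(1-t)^{-i}$. Taking $t=2b|x-1|\le1/2$ in (8) gives

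$$\|X(x)\|\le bM(1-t)^{-M}\le bMe^{4bM|x-1|}.$$

Now (7) implies (9).

*v) Part (c).* Fix $u\in\mathbb G_\varepsilon$ and its profile $s$. Let $c(k)$ be the nominal response and let $c_\infty=G(1)u$. The constraints and (6) give

$$\|c(k)-c_\infty\|\le2b\min\{1,(1+a)^{CA-k}\}.$$

Put $S(x)=(1-x)\hat s(x)$. For $|x|<1+a$, analytic continuation gives

$$S(x)=1+(1-x)\sum_{k<\tau^\circ}(s(k)-1)x^k,\qquad S(x)G(x)u=c_\infty+(1-x)\sum_{k\ge0}(c(k)-c_\infty)x^k .$$

On a circle $|x-1|=\xi\le a/2$, both sums have norm at most $CAe^{CA\xi}$. Hence, with one common constant,

$$|S(x)|\le e^{CA\xi},\qquad \|S(x)G(x)u\|\le be^{CA\xi}.$$

On this circle, the nonnegative subharmonic function $U(x)=\log^+(\|G(x)u\|/b)$ therefore satisfies $U\le CA\xi-\log|S|$. By Jensen's formula, the mean of $\log|S|$ is at least $\log|S(1)|=0$. So the mean of $U$ is at most $CA\xi$.

The Poisson kernel at half the radius is at most $3$, and thus $U\le3CA\xi$ for $|x-1|\le\xi/2$. This proves

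$$\|G(x)u\|\le be^{CA|x-1|}\qquad(|x-1|\le a/4).$$

Cauchy's estimate on discs of radius $a/(8A)$ now gives $\|G'(x)u\|\le CAe^{CA|x-1|}$ for $|x-1|\le a/8$. Integrating from $1$ to $e^{\mathrm i\omega}$ and using $\mathbb G_0\subseteq2\mathbb G_\varepsilon$ yields (9). $\square$

### 3.5 Optimality of the Settling Time

The next results concern input sequences. They therefore apply to every governor, whatever its information or computing power.

**Lemma 3.3.** Let $g(k)\in[-1,1]$ for all $k\ge0$, and let $g(k)\ge1/4$ for $k\ge\tau'$, where $\tau'\ge1$ is an integer. Let $R$ be holomorphic in the unit disc, and suppose that the Taylor coefficients of $R\hat g$ have modulus at most $1$. With $\eta=1/(32\tau')$ and $\rho=1-\eta$,

$$|R(\rho^2)|\le12,\qquad \int_0^\pi\frac{\log^+|R(\rho e^{\mathrm i\omega})|}{\eta^2+\omega^2}\,d\omega\le500\,\tau'. \tag{10}$$

**Proof:** The function $\psi=\eta\hat g$ satisfies $|\psi|\le1$ and $|R\psi|\le1$ on $|x|\le\rho$. Since $\rho^{2\tau'}\ge15/16$,

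$$(1-\rho^2)\hat g(\rho^2)\ge\tfrac14\cdot\tfrac{15}{16}-\tfrac1{16}=\tfrac{11}{64}.$$

As $1-\rho^2\le2\eta$, we get $\psi(\rho^2)>1/12$. This proves the first inequality.

On $|x|=\rho$ we have $\log|\psi|\le-\log^+|R|$. The Poisson kernel of this disc at the point $\rho^2$ is

$$\frac{1-\rho^2}{\eta^2+4\rho\sin^2(\omega/2)}\ge\frac\eta{\eta^2+\omega^2}.$$

Subharmonicity of $\log|\psi|$ therefore bounds the integral in (10) by $2\pi(\log12)/\eta\le500\tau'$. $\square$

**Theorem 3.3 (Lower bounds).** There are absolute constants $c_0,\kappa_0>0$ with the following property. In each case below there is a chain with $L=M$ and $\mathbb W=\{0\}$ that satisfies Assumptions 2.1, 2.2 and 3.1 with $b=3$, $\lambda=1/2$, and for which $(1/2,0,\dots,0)\in\mathbb G_\varepsilon$. The stated bound holds for every input that respects the constraints from $z(0)=0$ and has $g^1(k)\ge1/4$ for all $k\ge\tau'$, where $\tau'\ge1$ is an integer.

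(a) For $\kappa_0\le\kappa\le2^{M-1}$, the chain has $\|(I-\Phi)^{-1}\|\le\kappa$, and $\tau'\ge c_0\kappa L/\log\kappa$.

(b) For $M\ge2$, all blocks of $(I-\Phi)^{-1}$ have norm at most $3$, and $\tau'\ge c_0M\log M$.

Thus, for fixed $\varepsilon$ and in these ranges, Theorem 3.2(a) and (b) are sharp up to constant factors.

**Proof:** Each subsystem has a scalar output with $y^i(k+1)=g^i(k)$. The first also has a state $q^1(k+1)=(g^1(k),0)^T$. For $i\ge2$ there are states $q^i,\bar q^i\in\mathbb R^2$ with

$$q^i(k+1)=A_iq^{i-1}(k)+A_i'\bar q^i(k),\qquad \bar q^i(k+1)=q^{i-1}(k).$$

Thus $\hat q^i=x\Theta_i(x)\hat q^{i-1}$, where $\Theta_i(x)=A_i+xA_i'$. Take $H_i=I$. Require $|y^i|\le1$, and require $q^i$ and $\bar q^i$ to lie in the unit $\ell_1$ ball.

The diagonal blocks satisfy $\Phi_{ii}^2=0$, and the $y$-rows of $\Phi$ vanish. Assumption 2.1 follows. For the choices below, every equilibrium value of $q^i$ or $\bar q^i$ has the form $(tg^1,0)^T$ with $0\le t\le1$. Hence $\mathbb G_0=[-1,1]^M$, and the remaining assumptions hold with $\gamma=1/\sqrt2$ and $b=3$. The constraint on $y^1$ forces $|g^1(k)|\le1$.

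*i) Part (a).* Let $K=2^\ell$ with $\ell\ge2$. A *stage* consists of $\ell+2$ consecutive subsystems with matrices

$$\begin{pmatrix}1&0\\1-x&0\end{pmatrix},\qquad \ell\text{ copies of }\begin{pmatrix}1&0\\0&2\end{pmatrix},\qquad \begin{pmatrix}1/2&1\\0&0\end{pmatrix}.$$

It multiplies the first component by $1/2+K(1-x)$, apart from a delay. Use $m=\lfloor(M-1)/(\ell+2)\rfloor$ stages, followed by subsystems with $\Theta_i=I/2$.

At $x=1$, a product of consecutive matrices that starts with $l$ doubling factors left in its stage has norm at most $2^{l+1}$. Each later complete stage, and each final subsystem, halves this bound. Summing these geometric series gives $\|X(1)\|\le C_1K$ for an absolute constant $C_1\ge4$.

Take $\kappa_0=4C_1$ and $\ell=\lfloor\log_2(\kappa/C_1)\rfloor$. Then

$$\|X(1)\|\le\kappa,\qquad K\ge\frac\kappa{2C_1},\qquad m\ge\max\Big\{1,\frac{M-1}{2\log_2\kappa}\Big\}.$$

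After removing the delay, Lemma 3.3 applies with $R=(1/2+K(1-x))^m$. In the unit disc, $|R|\ge(K|1-x|)^m$. The first inequality in (10) thus gives $\eta\le12/K$. Since $|1-\rho e^{\mathrm i\omega}|\ge\omega/2$, we have $|R|\ge2^m$ for $4/K\le\omega\le8/K$. The second inequality gives

$$500\tau'\ge m\log2\cdot\frac4K\cdot\frac{K^2}{144+64}=\frac{mK\log2}{52}.$$

This proves (a).

*ii) Part (b).* For all $i\ge2$ take

$$\Theta_i(x)=\begin{pmatrix}1&-(1-x)\\1-x&1\end{pmatrix}.$$

Since $\Theta_i(1)=I$, all blocks of $X(1)$ have norm at most $3$. The complex signal $q^M_1+\mathrm iq^M_2$ has modulus at most $1$, so Lemma 3.3 applies with $R=(1+\mathrm i(1-x))^{M-1}$. For $0\le\omega\le1$,

$$\log|R(\rho e^{\mathrm i\omega})|\ge(M-1)\log(1+\rho\sin\omega)\ge(M-1)\omega/4 .$$

Integration gives $2000\tau'\ge(M-1)\log(32\tau')$. In particular, $\tau'\ge(M-1)/2000$. Substituting this into the logarithm, and using $\tau'\ge1$ for bounded $M$, proves (b). $\square$

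## 4. Case Study

### 4.1 Description

Consider a chain of $M\ge2$ subsystems with scalar states $y^i,q^i$ and no disturbance:

$$y^i(k+1)=g^i(k),\qquad q^i(k+1)=-\tfrac12q^i(k)+q^{i-1}(k),\qquad q^0=g^1. \tag{11}$$

It starts at rest, and the constraints are $|y^i|\le1$ and $|q^i|\le1$. Each link has transfer function $\theta(x)=x/(1+x/2)$, with gain $2/3$ at zero frequency and $2$ at the Nyquist frequency. We have $\mathbb G_0=[-1,1]^M$, and Theorem 3.2(a) applies with $b=\kappa=3$ and $\lambda=1/2$.

Say that a governor has *order $N$* if it works as follows. At each time $k$ it holds a plan that satisfies all future constraints, and it applies the first value of that plan. The plan for $g^1$, counted from time $k$, has transform $V_k(x)/Q(x)$. Here $V_k$ is a polynomial of degree less than $N$, and

$$Q(x)=\prod_{j=1}^N(1-\alpha_jx),\qquad|\alpha_j|\le1,$$

is fixed. The governors of [2, 3] have $N=1$ and $Q=1-x$. A horizon of $N$ moves followed by a constant reference, as in [1], has order $N$ with $Q=1-x$. An extended command governor [4] with $N-1$ auxiliary states has order $N$.

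### 4.2 Results

**Theorem 4.1 (Exponential separation).** On the plant (11), Algorithm 1 reaches every $r\in\mathbb G_\varepsilon$ within $C(M+1/\varepsilon)$ samples, with $C$ absolute. Every governor of order $N$, centralized or not, satisfies

$$|g^1(k)|\le148^N(3/4)^M(k+1)^N .$$

If $Q=1-x$, then $|g^1(k)|\le38\cdot74^{N-1}(3/4)^M(k+1)$.

**Proof:** The first claim follows from Theorems 3.1 and 3.2(a), with $k_0=0$.

Let $p_k$ be the sequence formed by the values of $g^1$ applied before time $k$, followed by the plan held at time $k$. Put $p_{-1}=0$. Removing the first term of a plan preserves the form $V/Q$ with $\deg V<N$. Hence

$$\hat p_k-\hat p_{k-1}=x^kD_k/Q,\qquad \deg D_k<N .$$

Both sequences keep $|q^M|\le1$, so the Taylor coefficients of $\theta^MD_k/Q$ have modulus at most $2$. On the interval $\mathcal I=[-0.9,-0.8]$ we have $|\theta|\ge4/3$ and $2/(1-|x|)\le20$. Therefore

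$$|D_k|\le20\,|Q|\,(3/4)^M\quad\text{on }\mathcal I.$$

Let $\|D_k\|_1$ be the sum of the moduli of the coefficients of $D_k$. We claim that $\|D_k\|_1\le74^{N-1}\max_{\mathcal I}|D_k|$. This is trivial for $N=1$. Otherwise, interpolate at the $N$ extremal points of the Chebyshev polynomial $\mathcal T_{N-1}$ rescaled to $\mathcal I$. The nodes are negative, so each Lagrange polynomial $l_j$ has coefficients of one sign. The values $l_j(1)$ alternate in sign. Thus

$$\sum_j\|l_j\|_1=\sum_j|l_j(1)|=\mathcal T_{N-1}(37)\le74^{N-1},$$

which proves the claim.

In general, $|Q|\le2^N$ on $\mathcal I$, and the coefficient of $x^t$ in $1/Q$ has modulus at most $(t+1)^{N-1}$. For $Q=1-x$, these two bounds improve to $1.9$ and $1$. Both inequalities now follow from $g^1(k)=\sum_{s=0}^k(p_s-p_{s-1})(k)$. $\square$

For a numerical instance, take $M=100$, $\varepsilon=0.1$ and $\gamma=1$, so that $\delta=1/60$. At $x=e^{\mathrm i\omega}$ with $0\le\omega\le1$, we have $|(\theta^j)'|\le j(4/7)^{(j+1)/2}\le1$, and hence $\mu(\omega)\le3\omega/2$. Together with $\mu\le2^{M+1}$, this gives $J\le3/\delta+M+1=281$. Cauchy's estimate on $|x|=3/2$ gives $\|h_t\|_*\le6^M(2/3)^t$ for $t\ge2$, so $T\le454$.

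For the reference $r=(1/2,0,\dots,0)$, the proved bounds are:

| Governor | Number of samples |
|---|---|
| Algorithm 1 | at most $6300$ to reach $g=r$ |
| Horizon $N=3$, constant terminal reference | more than $3\times10^6$ to reach $g^1=1/4$ |
| Reference or command governor | more than $10^{10}$ to reach $g^1=1/4$ |

### 4.3 Discussion

- The example also measures the conservatism of the sets in [1]. Suppose these sets are nonempty, and let $W_i$ be the length of the range of $q^i$ over the $i$th one. Robust invariance gives $W_i\ge W_i/2+W_{i-1}$, while $W_M\le2$. The set-points of the first subsystem are therefore confined to an interval of length at most $6\cdot2^{-M}$. Algorithm 1 reaches all of $[-1+\varepsilon,1-\varepsilon]$.
- Theorem 4.1 does not rule out fast predictive governors whose order grows with $M$. They remain subject to Theorem 3.3.
- Unlike the dynamic tightening of [1], Algorithm 1 uses no measurements after initialization. It does not exploit favorable disturbance realizations.
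- In a string-unstable cascade, Assumption 2.2 requires the disturbances that excite the amplified frequencies to be small. Rounding errors in $g$ must be correspondingly small.
- No optimality in $\varepsilon$ is claimed, and no bound is claimed for the offline complexity of the sets $\mathbb T^i$.

## 5. Conclusions

For constrained LBT systems with a safe initial plan, one downstream sweep and a common averaging filter give robust constraint satisfaction and finite-time convergence. The limit is the hierarchically nearest point of the centralized admissible set with a chosen margin. For uniformly bounded local data and a fixed margin, the worst-case settling times have exact orders $\kappa L/\log\kappa$ and $M\log M$ in the two classes of Theorem 3.3, and centralized control cannot improve these orders. Governors of fixed order can be exponentially slower.
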